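# The regularized ADMM without the Kurdyka–Łojasiewicz property: sharp kernel thresholds for almost every observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized alternating direction method of multipliers (RADMM) for minimizing $f(x)+g(Ax)-\langle w,Ax\rangle$. For least squares, $w$ is the observation vector. Here $f$ is only proper and lower semicontinuous, $\nabla g$ is $L$-Lipschitz, $A\neq0$, the penalty parameter exceeds $2L$, and the regularizing matrix satisfies $G\succeq0$ and $G+A^\top A\succ0$. No Kurdyka–Łojasiewicz property is assumed. We show that the dimension of $\ker A$ determines what can be guaranteed for almost every $w$. If $\dim\ker A\le1$, every bounded sequence has finite length and converges to a critical point. If $\dim\ker A\le2$, the fitted values and the multipliers of every bounded sequence converge. Both thresholds are sharp for every $g$ and all admissible parameters. If the objective is piecewise $C^\infty$, the second conclusion holds for kernels of any dimension.

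**Keywords:** Nonconvex optimization; Alternating direction method of multipliers; Generic convergence; Finite length; Sard's theorem

## 1 Introduction

This paper concerns the family of nonconvex problems

$$\min\quad F_w(x):=f(x)+g(Ax)-\langle w,Ax\rangle,\qquad w\in R^m. \tag{1}$$

The function $f:R^n\to R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:R^m\to R$ has an $L$-Lipschitz gradient, and $A\in R^{m\times n}$ is nonzero. We call $w$ the observation, because for $g=\frac12\|\cdot\|^2$ problem (1) amounts to minimizing $f(x)+\frac12\|Ax-w\|^2$. Introducing the fitted value $y=Ax$ as a separate variable gives the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle w,y\rangle-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2 .$$

The alternating direction method of multipliers (ADMM) goes back to the 1970s [1]. Jian, Zhang and Chao [2] analyzed its regularized form (RADMM)

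$$\begin{cases}x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^k)\},\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-y^{k+1}),\end{cases} \tag{2}$$

with $\beta>2L$, $G\succeq0$ and $G+A^\top A\succ0$. They showed that the cluster points of a bounded sequence $z^k=(x^k,y^k,\lambda^k)$ are critical. For convergence of the whole sequence they added two hypotheses: $A^\top A\succ0$, and the Kurdyka–Łojasiewicz (KL) property of $\mathcal L_\beta$. The first already excludes the $511\times512$ matrix of their experiment.

A KL hypothesis is the standard route to whole-sequence convergence of nonconvex descent methods [3], and of ADMM in particular [4–7]. Other work gives tight penalty ranges [8], or local convergence under second-order conditions [9]. Some hypothesis is needed, since gradient and splitting methods can spiral towards a circle of critical points [10, 11].

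Observations are noisy, so it is natural to ask whether such failures can occur for more than a null set of $w$. The closest results we know concern tilts $\langle v,x\rangle$ in which $v$ ranges over all of $R^n$. For almost every $v$, a tilted $C^2$ function is a Morse function. Drusvyatskiy and Lewis [12] proved generic nondegeneracy for lower-$C^2$ functions, and Drusvyatskiy, Ioffe and Lewis [13] described generic semialgebraic problems in detail. In (1), however, the tilt $A^\top w$ is confined to a subspace of codimension

$$\kappa:=\dim\ker A .$$

When $\kappa\ge1$ this subspace is itself a null set, and statements about almost every $v\in R^n$ give no information. Critical points can then be nonisolated, and the KL property can fail, for every $w$.

We prove the following classification under the above assumptions on $g$, $A$, $\beta$ and $G$.

| For almost every $w$ and every bounded sequence | $\kappa\le1$ | $\kappa=2$ | $\kappa\ge3$ |
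|---|---|---|---|
| $z^k$ converges, for every $f$ | yes, with finite length | no | no |
| $(y^k,\lambda^k)$ converges, for every $f$ | yes | yes | no |
| $(y^k,\lambda^k)$ converges, if $f+g\circ A$ is piecewise $C^\infty$ | yes | yes | yes |

Each "no" holds for every admissible $(g,A,\beta,G)$ with that value of $\kappa$. For $\kappa\le1$, the length of sequences staying in a given ball, averaged over a ball of observations, has a bound independent of $f$. In particular, for almost every $w$ the strong convergence theorem of [2] holds with the KL hypothesis deleted and the rank hypothesis weakened by one. Without KL, the rank hypothesis cannot be weakened further. To our knowledge both thresholds are new.

Several classical ideas enter the proofs. We pass to a $C^{1,1}$ function by a Lasry–Lions type envelope [14], much as [12] uses Minty's parametrization. The main new estimate, Lemma 3.2, counts nearly critical values simultaneously for all tilts in a subspace. It is in the spirit of Yomdin's quantitative Sard theory [15] and of Bates's borderline Sard theorem [16]. Links between gradient bounds on level sets and lengths of trajectories are studied in [17]. For $\kappa=2$ we combine our estimate with a pair count modeled on Córdoba's argument for the Kakeya problem [18]. The smooth case uses the induction on hypersurfaces from the proof of the Morse–Sard theorem [19, 20]. The counterexample for $\kappa\ge3$ draws on the self-similar construction of Whitney [21].

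Section 2 collects notation and known facts. Section 3 proves the positive results, and Section 4 constructs the counterexamples. Section 5 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean and $\|x\|_G^2=x^\top Gx$. We write $\partial f$ for the limiting subdifferential [22] and $|S|$ for the cardinality of a finite set $S$. "Null" and "almost every" refer to Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

Put $F=f+g\circ A$, $d=\operatorname{rank}A$ and $U=\operatorname{range}A^\top$. We choose orthonormal coordinates in which $U=R^d\times\{0\}$, and write $t'$ for the projection of $t\in R^n$ on $U$. Since $A^\top:R^m\to U$ is onto, it sends Lebesgue measure on a ball to a measure with bounded density on $U$. In particular, preimages of null subsets of $U$ are null.

**Definition 2.1** A point $(x,y,\lambda)$ is a critical point of $\mathcal L_\beta$ if $A^\top\lambda\in\partial f(x)$, $\lambda=w-\nabla g(y)$ and $Ax=y$.

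**Definition 2.2** The function $F$ is piecewise $C^\infty$ if $\operatorname{dom}F$ is a countable union of $C^\infty$ submanifolds of $R^n$, on each of which the restriction of $F$ is $C^\infty$.

The pieces need not be analytic or fit together in any particular way.

**Lemma 2.1** (Sard [20]) *Let $X$ be a second countable $C^\infty$ manifold and let $\Psi:X\to R^p$ be $C^\infty$. The image of the set where $d\Psi$ has rank less than $p$ is null.*

For $\rho>0$, let $\Gamma_\rho$ be the set of pairs $(x,q)$ with $x\in\operatorname{dom}F$ and

$$F(\tilde x)\ge F(x)+\langle q,\tilde x-x\rangle-\frac\rho2\|\tilde x-x\|^2\quad\text{for all }\tilde x\in R^n. \tag{3}$$

For a function $E:R^n\to R$ we write $E_v(t)=E(t)-\langle v,t\rangle$.

**Lemma 2.2** (cf. [14, 22]) *Suppose that $\Gamma_\rho\ne\emptyset$. There is a function $E:R^n\to R$ with $6\rho$-Lipschitz gradient such that, for $(x,q)\in\Gamma_\rho$, $t=x+q/(2\rho)$ and $v=A^\top w$,*

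$$\nabla E(t)=q,\qquad E_v(t)=F_w(x)+\frac{\|q-v\|^2-\|v\|^2}{4\rho}. \tag{4}$$

*Proof* Let $\hat F\le F$ be the supremum of the right-hand sides of (3) over $\Gamma_\rho$. Then $h=\hat F+\rho\|\cdot\|^2$ is proper, closed and $\rho$-strongly convex, so its conjugate $h^*$ has a $1/\rho$-Lipschitz gradient. Hence

$$E(t):=\min_{\tilde x}\{\hat F(\tilde x)+\rho\|\tilde x-t\|^2\}=\rho\|t\|^2-h^*(2\rho t)$$

has a $6\rho$-Lipschitz gradient. This gradient equals $2\rho(t-\bar x)$, where $\bar x$ is the minimizer.

Let $t=x+q/(2\rho)$ with $(x,q)\in\Gamma_\rho$. The right-hand side of (3) plus $\rho\|\tilde x-t\|^2$ is minimized at $\tilde x=x$, and $\hat F(x)=F(x)$. Thus $\bar x=x$ and $E(t)=F(x)+\|q\|^2/(4\rho)$, which gives (4). □

## 3 Convergence analysis

The following assumption is in force for the rest of the paper. Apart from excluding $A=0$, it is the basic assumption of [2].

**Assumption 3.1**

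(i) $f$ is proper and lower semicontinuous;

(ii) $\nabla g$ is $L$-Lipschitz and $\beta>2L>0$;

(iii) $A\ne0$, $G\succeq0$ and $G+A^\top A\succ0$.

An *RADMM sequence* is any infinite sequence satisfying (2), with any initial point and any choice of minimizers. For $k\ge1$ we have $x^k\in\operatorname{dom}f$, and the optimality condition of the $y$-subproblem gives

$$\lambda^k=w-\nabla g(y^k). \tag{5}$$

Discarding $z^0$ if necessary, we assume that both facts also hold for $k=0$. Set

$$\delta=\frac{\beta-L}2-\frac{L^2}\beta>0,\qquad V_k=\mathcal L_\beta(z^k)+\delta\|Ax^k-y^k\|^2,\qquad r_k=\|z^k-z^{k-1}\|,$$

and fix an integer $\rho\ge\|G+\beta A^\top A\|+L\|A\|^2$.

The first lemma recasts the estimates of [2]. Together with (5), it contains everything we use about the algorithm.

**Lemma 3.1** *There are $c,C>0$, depending only on $A,G,\beta,L$, such that for all $k\ge1$:*

(i) $V_{k-1}-V_k\ge cr_k^2$;

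(ii) $\|Ax^k-y^k\|\le Cr_k$ *and* $0\le V_k-F_w(x^k)\le Cr_k^2$;

(iii) *there is $q^k$ with $(x^k,q^k)\in\Gamma_\rho$ and $\|q^k-A^\top w\|\le Cr_k$.*

*If $\{x^k\}$ is bounded, then $\{z^k\}$ is bounded, $r_k\to0$, and $V_k$ has a finite limit $V_*$. Moreover, every cluster point of $\{z^k\}$ is critical, and every cluster point $x^*$ of $\{x^k\}$ satisfies*

$$F_w(x^*)=V_*,\qquad F_w(x)\ge F_w(x^*)-\frac\rho2\|x-x^*\|^2\quad\text{for all }x. \tag{6}$$

*Proof* Write $\Delta x=x^k-x^{k-1}$, and similarly for $y$ and $\lambda$. Put $e^k=Ax^k-y^k$. By (5), $\|\Delta\lambda\|\le L\|\Delta y\|$, so $\|e^k\|=\|\Delta\lambda\|/\beta\le\frac12\|\Delta y\|$.

(i) The $x$-step lowers $\mathcal L_\beta$ by at least $\frac12\|\Delta x\|_G^2$. The $y$-step lowers it by at least $\frac{\beta-L}2\|\Delta y\|^2$, by strong convexity. The $\lambda$-step raises it by $\|\Delta\lambda\|^2/\beta$. Therefore

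$$V_{k-1}-V_k\ge\frac12\|\Delta x\|_G^2+\frac{3\delta}4\|\Delta y\|^2+\delta\|e^{k-1}\|^2 .$$

Since $A\Delta x=\Delta y+e^k-e^{k-1}$ and $G+A^\top A\succ0$, the right-hand side is at least $cr_k^2$.

(ii) By (5),

$$V_k-F_w(x^k)=g(y^k)+\langle\nabla g(y^k),e^k\rangle-g(y^k+e^k)+\Big(\frac\beta2+\delta\Big)\|e^k\|^2 .$$

The sum of the first three terms is at most $\frac L2\|e^k\|^2$ in absolute value.

(iii) The point $x^k$ minimizes the sum of $f$ and a quadratic with Hessian $M=G+\beta A^\top A$. Hence, for all $x$,

$$f(x)\ge f(x^k)+\langle\zeta^k,x-x^k\rangle-\tfrac12\|x-x^k\|_M^2,\qquad \zeta^k=A^\top\lambda^k-\beta A^\top\Delta y-G\Delta x .$$

Thus (3) holds at $x^k$ with $q^k=\zeta^k+A^\top\nabla g(Ax^k)$. By (5),

$$q^k-A^\top w=A^\top\big(\nabla g(Ax^k)-\nabla g(y^k)\big)-\beta A^\top\Delta y-G\Delta x,$$

which has norm at most $Cr_k$.

Now let $\{x^k\}$ be bounded. By lower semicontinuity, $F_w(x^k)$ is bounded below. Then (i) and (ii) give $V_k\downarrow V_*>-\infty$, $r_k\to0$ and $F_w(x^k)\to V_*$. By (ii) and (5), $\{z^k\}$ is bounded.

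Passing to the limit in (iii) along a subsequence gives $F_w(x)\ge V_*-\frac\rho2\|x-x^*\|^2$ for all $x$. Taking $x=x^*$ and using lower semicontinuity proves (6). Finally, (6) implies $A^\top(w-\nabla g(Ax^*))\in\partial f(x^*)$, so cluster points are critical. □

The next lemma is the main estimate. A direct covering by cubes would give $|\mathcal P_j|=O(2^{jn})$. A single unperturbed direction improves this to summability of $2^{-jn}|\mathcal P_j|$, and both borderline cases $\kappa=1$ and $\kappa=2$ depend on this gain.

**Lemma 3.2** *Let $1\le d<n$, let $E:R^n\to R$ have a $\Lambda$-Lipschitz gradient, and let $N$ be a positive integer. There are a constant $C_0=C_0(n,\Lambda,N)$ and finite sets $\mathcal P_j\subset U\times U\times R$, $j\ge0$, with*

$$\sum_{j\ge0}2^{-jn}|\mathcal P_j|\le C_0 \tag{7}$$

*and with the following property. If $r=2^{-j}$, $v\in U$, $t\in[-N,N]^n$ and $\|\nabla E(t)-v\|\le r$, then some $(p,b,a)\in\mathcal P_j$ satisfies*

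$$\|t'-p\|\le C_0r,\qquad\|v-b\|\le C_0r,\qquad|E_v(t)+\langle v,p\rangle-a|\le C_0r^2 . \tag{8}$$

*Proof* Write $t=(s,\tau)\in R^{n-1}\times R$ and $u=\partial E/\partial\tau$. Since $v_n=0$, every pair $(v,t)$ in the statement has $|u(t)|\le r$.

Fix an even $C^\infty$ probability density $\psi$ with compact support in $(-\frac12,\frac12)^{n-1}$. Tile $[-N,N]^{n-1}$ by closed cubes of side $r$. For one such cube $S$, with center $s_0$, put $\psi_S(s)=r^{1-n}\psi((s-s_0)/r)$ and $p=(s_0,0)'$. Let $\nabla'$ denote the gradient in the first $d$ variables, and define

$$a(\tau)=\int E(s,\tau)\psi_S(s)\,ds,\qquad b(\tau)=\int\nabla'E(s,\tau)\psi_S(s)\,ds=-\int E(s,\tau)\nabla'\psi_S(s)\,ds .$$

Suppose that $(v,t)$ is as in the statement and $s\in S$. Then $\|\nabla E_v\|\le Cr$ on $S\times\{\tau\}$, so $E_v$ oscillates there by at most $Cr^2$. Averaging against $\psi_S$ shows that (8) holds for the triple $(p,b(\tau),a(\tau))$. It is therefore enough to cover $\gamma(J)$ by unit balls, using one triple per ball, where

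$$\gamma(\tau)=\Big(\frac{b(\tau)}r,\frac{a(\tau)}{r^2}\Big),\qquad h(\tau)=\min_{s\in S}|u(s,\tau)|,\qquad J=\{\tau\in[-N,N]:h(\tau)\le r\}.$$

Let $\mu(\tau)=r^{1-n}\int_S|u(s,\tau)|\,ds\ge h(\tau)$. Differentiating under the integral sign, with the second formula for $b$, gives

$$\|\dot\gamma(\tau)\|\le Cr^{-2}\mu(\tau).$$

Let $O=\{\tau\in[-N,N]:h(\tau)<2r\}$, and let $I$ be a component of $O$ that meets $J$. Then $\gamma(I)$ can be covered by at most $1+Cr^{-2}\int_I\mu$ unit balls.

If $I\ne[-N,N]$, then $h=2r$ at an endpoint of $I$, while $h\le r$ somewhere in $I$. Since $h$ is $\Lambda$-Lipschitz, $h\ge r$ on a subinterval of $I$ of length $r/\Lambda$. Hence $r^{-2}\int_I\mu\ge1/\Lambda$, and the term $1$ can be absorbed. Thus the cube $S$ requires at most $1+Cr^{-2}\int_O\mu$ triples.

On $S\times O$ we have $|u|\le C_1r$, with $C_1=2+\Lambda\sqrt n$. Summing over the $(2N/r)^{n-1}$ cubes yields

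$$r^n|\mathcal P_j|\le Cr+C\int_{[-N,N]^n}\frac{|u(t)|}r\,\mathbf 1_{\{|u(t)|\le C_1r\}}\,dt .$$

For each $t$, the sum of the integrand over $r=2^{-j}$ is a geometric sum bounded by $2C_1$. This proves (7). □

**Lemma 3.3** *Let $n=d+2$ and let $E:R^n\to R$ have a Lipschitz gradient. For almost every $v\in U$, none of the sets*

$$\{t_i:\ t\in[-N,N]^n,\ \nabla E(t)=v,\ E_v(t)=s\},\qquad s\in R,\quad N\in\mathbb N,\quad 1\le i\le d,$$

*contains an interval of positive length.*

*Proof* By countability we may fix $N$, the index $i$ (say $i=1$), and a nondegenerate compact interval $I$ with rational endpoints. Let $B$ be the set of $v$ for which the displayed set contains $I$ for some $s=s(v)$. The set $B$ is bounded. Suppose that it has positive outer measure. The constants below do not depend on $j$.

Let $r=2^{-j}$ be small, and partition $U$ into half-open grid cubes of side $r^2$. A *row* consists of the cubes whose last $d-1$ grid indices agree. Form a set $D$ by choosing one point of $B$ in each cube that meets $B$, and put $T=I\cap r\mathbb Z$. Then

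$$|D|\ge cr^{-2d},\qquad c/r\le|T|\le C/r .$$

For each $(v,\tau)\in D\times T$, choose $t\in[-N,N]^n$ with $\nabla E(t)=v$, $E_v(t)=s(v)$ and $t_1=\tau$. Then choose a triple in $\mathcal P_j$ satisfying (8). Put two elements of $D\times T$ in the same class if they have the same triple and their $v$'s lie in the same row.

A ball of radius $C_0r$ meets at most $Cr^{1-d}$ rows, so there are at most $Cr^{1-d}|\mathcal P_j|$ classes. Let $X$ be the number of ordered pairs of elements in a common class. The Cauchy–Schwarz inequality gives

$$(|D|\,|T|)^2\le Cr^{1-d}|\mathcal P_j|\,X. \tag{9}$$

Suppose that $(v,\tau)$ and $(\tilde v,\tilde\tau)$ lie in a class with triple $(p,b,a)$. By (8), each of $\|v-\tilde v\|$, $|\tau-\tilde\tau|$ and $|\tau-p_1|$ is at most $Cr$, and $\|p\|\le C$. Also $|v_i-\tilde v_i|\le r^2$ for $2\le i\le d$. The last inequality in (8) now gives

$$s(v)-s(\tilde v)=\langle\tilde v-v,p\rangle+O(r^2)=(\tilde v_1-v_1)\tau+O(r^2). \tag{10}$$

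Given $v$, the point $\tilde v$ is determined by the difference $l$ of the first grid indices, and $|l|\le C/r$. If $|l|\ge2$, then $|\tilde v_1-v_1|\ge|l|r^2/2$. So (10) confines $\tau$ to an interval of length $C/|l|$ determined by $v$ and $\tilde v$. Hence for every $l$ there are at most $C/(r(1+|l|))$ choices of $\tau$, and then at most $C$ choices of $\tilde\tau$. It follows that

$$X\le|D|\sum_{|l|\le C/r}\frac C{r(1+|l|)}\le\frac{C|D|\,j}r .$$

Substituting in (9), we obtain $|\mathcal P_j|\ge c\,r^{d-2}|D|/j\ge c\,r^{-d-2}/j$. Thus $2^{-jn}|\mathcal P_j|\ge c/j$ for all large $j$, contradicting (7). □

In the smooth case, a rank argument replaces the count.

**Lemma 3.4** *Let $X$ be a second countable $C^\infty$ manifold, and let $H:X\to R$ and $w,y:X\to R^m$ be $C^\infty$. Let $Z$ be the set of points at which the one-form $\Theta=dH+\sum_ly_l\,dw_l$ vanishes. For each $i$, the image of $Z$ under $(w,y_i)$ is null in $R^{m+1}$.*

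*Proof* We use induction on $\dim X$, the case of dimension zero being trivial. It suffices to work in one chart, where $\Theta=\sum_a\Theta_a\,d\xi_a$.

Let $Z_0$ be the set of points of $Z$ at which every $d\Theta_a$ vanishes. At such a point, $\sum_ldy_l\wedge dw_l=d\Theta=0$. The image of $d(w,y)$ is therefore an isotropic subspace of the symplectic space $R^{2m}$, and has dimension at most $m$. By Lemma 2.1, the image of $Z_0$ under $(w,y_i)$ is null.

The rest of $Z$ is covered by the hypersurfaces $X_a=\{\Theta_a=0,\ d\Theta_a\ne0\}$. The pullback of $\Theta$ to $X_a$ has the same form and vanishes on $Z\cap X_a$. The induction hypothesis applies to each $X_a$. □

We now prove the convergence theorems.

**Theorem 3.1** (Strong convergence) *Suppose that Assumption 3.1 holds and $\dim\ker A\le1$.*

(i) *For each $K>0$ there is a measurable function $\ell_K:R^m\to[0,+\infty]$ such that every RADMM sequence with $\|w\|\le K$ and $\sup_k\|z^k\|\le K$ satisfies*

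$$\sum_{k=0}^{\infty}\|z^{k+1}-z^k\|\le\ell_K(w).$$

*Moreover, $\int_{\|w\|\le K}\ell_K(w)\,dw$ is bounded by a constant depending only on $A,G,\beta,L,K$.*

(ii) *For almost every $w\in R^m$, every bounded RADMM sequence has finite length and converges to a critical point of $\mathcal L_\beta$.*

*Proof* (i) All constants depend only on $A,G,\beta,L,K$. Discarding $z^0$ changes the length by at most $2K$. If $\Gamma_\rho=\emptyset$, no RADMM sequence exists. Otherwise take $E$ from Lemma 2.2, and put $v=A^\top w$ and $t^k=x^k+q^k/(2\rho)$. By Lemma 3.1 and (4), for $k\ge1$ the points $t^k$ lie in a fixed cube $[-N,N]^n$, and

$$\|\nabla E(t^k)-v\|\le C_2r_k,\qquad\Big|V_k-E_v(t^k)-\frac{\|v\|^2}{4\rho}\Big|\le Cr_k^2 . \tag{11}$$

If $\ker A=\{0\}$, add a variable on which $E$ does not depend. In either case Lemma 3.2 applies in dimension $d+1$.

Let $n_j(v)$ be the number of triples in $\mathcal P_j$ with $\|v-b\|\le C_02^{-j}$, and set $\Phi(v)=\sum_j2^{-j}n_j(v)$. By (7),

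$$\int_U\Phi(v)\,dv\le C\sum_j2^{-j(d+1)}|\mathcal P_j|\le C. \tag{12}$$

For $r=2^{-j}$ let $\mathcal K_j=\{k\ge1:r/2<C_2r_k\le r\}$. By (8) and (11), the values $V_k$ with $k\in\mathcal K_j$ lie in a union of $n_j(v)$ intervals of length $Cr^2$. If $k<l$ both belong to $\mathcal K_j$, then

$$V_k-V_l\ge V_{l-1}-V_l\ge cr^2 .$$

Hence $|\mathcal K_j|\le Cn_j(v)$. The steps with $C_2r_k\le1$ therefore have total length at most $C\Phi(v)$.

It remains to treat the steps with $C_2r_k>1$. Since $\|\nabla E_v(t^1)\|\le C$, the function $E_v$ oscillates by at most $C$ on the cube. By (11), the values $V_k$, $k\ge1$, lie in an interval of length $C$. By Lemma 3.1(i) there are at most $C$ such steps, each of length at most $2K$. We may thus take $\ell_K(w)=C(1+\Phi(A^\top w))$, and (12) bounds its integral.

(ii) Remove the null sets $\{w:\|w\|\le K,\ \ell_K(w)=+\infty\}$, $K\in\mathbb N$. For any remaining $w$, each bounded sequence has finite length and so converges. Its limit is critical by Lemma 3.1. □

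**Theorem 3.2** (Convergence of fitted values and multipliers) *Suppose that Assumption 3.1 holds, together with one of the following conditions:*

(a) $\dim\ker A\le2$;

(b) *$f+g\circ A$ is piecewise $C^\infty$.*

*Then, for almost every $w\in R^m$, the sequence $\{(Ax^k,y^k,\lambda^k)\}$ converges for every bounded RADMM sequence.*

*Proof* By Lemma 3.1(ii) and (5), it suffices to prove that $Ax^k$ converges. We use the fact that the cluster values of a bounded real sequence whose increments tend to zero form an interval.

(a) By Theorem 3.1 we may assume $n=d+2$. Take $E$ from Lemma 2.2 and put $v=A^\top w$. Suppose that $Ax^k$ does not converge. Then for some $i\le d$, the $i$th coordinates of the cluster points of $\{x^k\}$ fill an interval of positive length.

By (6), every cluster point $x^*$ has $(x^*,v)\in\Gamma_\rho$. By (4), the point $t=x^*+v/(2\rho)$ satisfies

$$\nabla E(t)=v,\qquad E_v(t)=V_*-\frac{\|v\|^2}{4\rho}.$$

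This value is the same for all cluster points. Hence $v$ belongs to the null set of Lemma 3.3.

(b) For each piece $\mathcal M$ of $\operatorname{dom}F$, apply Lemma 3.4 with $X=\mathcal M\times R^m$, $H(x,w)=F_w(x)$ and $y=Ax$. Here $\Theta=d_xH$, so $Z$ consists of the pairs $(x,w)$ for which $x$ is a critical point of $F_w|_{\mathcal M}$. By Fubini's theorem, for almost every $w$ and every $i$ the set

$$\{(Ax)_i:\ x\text{ is a critical point of }F_w|_{\mathcal M}\text{ for some piece }\mathcal M\}$$

is null in $R$. By (6), this set contains all cluster values of $(Ax^k)_i$. Since these form an interval, there is only one. □

*Remark 3.1* Since $F_w(x^k)\le V_1$ for $k\ge1$, every RADMM sequence is bounded when $F_w$ has bounded sublevel sets. Also, $\operatorname{dist}(0,\partial F_w(x^k))\le Cr_k$ by Lemma 3.1(iii). In the setting of Theorem 3.1(ii), the smallest such residual among the first $k$ iterates is therefore $o(1/k)$. Descent alone gives $o(1/\sqrt k)$.

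*Remark 3.2* A generic observation does not restore the KL property. Take $A=(1\ \ 0)$, $g(y)=y^2/2$ and $f(x)=e^{-1/x_2^2}\sin^2(1/x_2)$, with $f=0$ on $x_2=0$. For every $w$, the critical point $((w,0),w,0)$ is a limit of critical points at which $\mathcal L_\beta$ is strictly larger. So the KL inequality fails there, although $(w,0)$ is a global minimizer of $F_w$.

## 4 Examples of nonconvergence

We now show that both thresholds are sharp. Throughout this section the algorithm starts from

$$x^0=0,\qquad y^0=0,\qquad\lambda^0=w-\nabla g(0). \tag{13}$$

**Theorem 4.1** (Sharpness) *Let $g,A,\beta,G$ satisfy Assumption 3.1(ii) and (iii).*

(i) *If $\dim\ker A\ge2$, there is a proper lower semicontinuous $f$ such that, for every $w$, every RADMM sequence starting from (13) is bounded and $\{x^k\}$ does not converge.*

(ii) *If $\dim\ker A\ge3$ and $W\subset R^m$ is a ball, there is a proper lower semicontinuous $f$ such that, for almost every $w\in W$, every RADMM sequence starting from (13) is bounded and $\{y^k\}$ does not converge. If $g$ is strictly convex, $\{\lambda^k\}$ does not converge either.*

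*In both cases $\operatorname{dom}f$ is compact and $f$ is continuous on it, so RADMM sequences exist.*

Part (i) is a version of the planar phenomenon in [10]. The main point is (ii), which we prove first. The domain of $f$ will be the closure of a tree. At each level the iterates select a branch according to the observation, so that their kernel component records it with increasing precision. On that branch, $f$ nearly cancels the tilt, and the fitted value makes another excursion of fixed size.

*Proof of* (ii). **Step 1: reduction.** Choose orthonormal vectors $e_0\in U$ and $e_1,e_2,e_3\in\ker A$. Write the points of their span as $x=(a,\xi)\in R\times R^3$, so that $Ax=aAe_0$.

We construct a number $\varepsilon>0$, a compact set $T\ni0$ and a continuous function $\phi:T\to R$. Put $\phi_\omega=\phi-\omega a$. For all but countably many $\omega\in[0,\varepsilon]$, we show that $a^k$ fails to converge whenever points $x^k=(a^k,\xi^k)\in T$ and numbers $r_k,V_k$ satisfy:

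- (P1) $x^0=0$, $\|x^k-x^{k-1}\|\le r_k$ and $V_{k-1}-V_k\ge c_*r_k^2$ for $k\ge1$;
- (P2) the gaps $\gamma_k=V_k-\phi_\omega(x^k)$ satisfy $\gamma_0=0$ and $0\le\gamma_k\le C_*r_k^2$ for $k\ge1$;
- (P3) every cluster point $x^*$ satisfies $\phi_\omega(x)\ge\phi_\omega(x^*)-\frac\rho2\|x-x^*\|^2$ on $T$.

Here $c_*$ and $C_*$ are the constants of Lemma 3.1, which do not depend on $f$.

This suffices. Indeed, for $s>0$ define

$$f(x)=s^2\phi(x/s)-\frac{s\varepsilon}2a-g(Ax)\quad\text{on }sT,\qquad f=+\infty\quad\text{elsewhere}.$$

Then $F_w(x)=s^2\phi_\omega(x/s)$ with $\omega=\varepsilon/2+\langle w,Ae_0\rangle/s$. For large $s$, we have $\omega\in[0,\varepsilon]$ for all $w\in W$. By Lemma 3.1 and (13), the rescaled quantities $x^k/s$, $r_k/s$ and $V_k/s^2$ satisfy (P1)–(P3). The excluded $w$ lie in countably many hyperplanes.

For the remaining $w$, the sequence is bounded and $Ax^k$ does not converge. Since $y^k-Ax^k\to0$, the sequence $\{y^k\}$ has at least two cluster points. If $g$ is strictly convex, $\nabla g$ is injective, and (5) gives the same conclusion for $\{\lambda^k\}$.

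From now on, constants are independent of $\varepsilon$, $\omega$, $k$ and the level $j$.

**Step 2: the tree.** Let $\theta=2/5$ and $Q=[0,1]^3$. Let $Q_1,\dots,Q_8$ be the cubes whose factors are $[\frac1{20},\frac9{20}]$ or $[\frac{11}{20},\frac{19}{20}]$. Write $Q_i=S_i(Q)$, where $S_i(\xi)=o_i+\theta\xi$.

Choose injective piecewise affine arcs $\pi_i:[0,1]\to Q$ from $0$ to $o_i$. We require that they meet one another only at $0$, and meet $Q_1\cup\dots\cup Q_8$ only at their endpoints $o_i$. Such arcs exist because $\operatorname{int}Q\setminus\bigcup_iQ_i$ is a connected open subset of $R^3$, and remains so when finitely many segments are removed.

The basic piece $T_\emptyset$, rooted at the origin, is the union of the edges

$$H_i=[i-1,i]\times\{0\},\qquad B_i=\{(i(1-\tau),\pi_i(\tau)):0\le\tau\le1\},\qquad i=1,\dots,8 .$$

For a word $\sigma=i_1\dots i_j$ of length $|\sigma|=j$, put

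$$S_\sigma=S_{i_1}\circ\dots\circ S_{i_j},\qquad Q_\sigma=S_\sigma(Q),\qquad T_\sigma=\{(a,S_\sigma\xi):(a,\xi)\in T_\emptyset\}.$$

We call $T_\sigma$ a piece of level $j$, and keep the names $H_i$ and $B_i$ for its edges. Its edge $B_i$ ends at the root of the child $T_{\sigma i}$. The union $T^\circ$ of all pieces is a tree. Its closure is $T=T^\circ\cup([0,8]\times\mathcal C)$, where $\mathcal C=\bigcap_j\bigcup_{|\sigma|=j}Q_\sigma$. The set $T\cap\{\xi\in Q_\sigma\}$ is the closure of the subtree formed by $T_\sigma$ and its descendants.

For $x,\tilde x\in T^\circ$, let $D(x,\tilde x)$ be the total variation of $a$ along the path joining them. There is $c_0>0$ such that, for $x\in T_\sigma$, $|\sigma|=j$ and $\tilde x\in T$,

$$\|x-\tilde x\|\le c_0\theta^j\ \Longrightarrow\ \begin{cases}\tilde x\text{ lies in }T_\sigma\text{, its parent or a child},\\ D(x,\tilde x)\le C\theta^{-j}\|x-\tilde x\|.\end{cases} \tag{14}$$

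For the first assertion, note that $\xi$ is at distance at least $c\theta^j$ from the complement of the parent cube, from the sibling cubes and from the grandchild cubes. For the second, apply $S_\sigma^{-1}$ in the variable $\xi$. This multiplies distances by at most $\theta^{-j}$. It maps the pieces concerned onto one of nine fixed finite polygonal trees, in which path length is at most a constant times Euclidean distance.

**Step 3: the function.** Let $\eta=7/800$, so that $\frac18+4\eta=\theta^2$. Put

$$\mu_i=\frac{i-1}8-\eta,\qquad\nu_i=\frac i8+\eta,\qquad\varepsilon_j=\varepsilon\theta^{2j}.$$

For $|\sigma|=j$, define intervals $I_\sigma=[\omega_\sigma,\omega_\sigma+\varepsilon_j]$ recursively by

$$I_\emptyset=[0,\varepsilon],\qquad I_{\sigma i}=\omega_\sigma+\varepsilon_j[\mu_i-\eta,\ \nu_i+\eta].$$

Define $\phi$ along the tree by $\phi(0)=0$ and, in $T_\sigma$,

$$\frac{d\phi}{da}=\omega_\sigma+\varepsilon_j\mu_i\ \text{ on }H_i,\qquad\frac{d\phi}{da}=\omega_\sigma+\varepsilon_j\nu_i\ \text{ on }B_i .$$

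On each piece $T_\tau$, the function $\phi-\omega_\tau a$ oscillates by at most $C\varepsilon_{|\tau|}$. All roots have $a=0$, and $|\omega_\tau-\omega_\sigma|\le C\varepsilon_{|\sigma|}$ when $\tau$ extends $\sigma$. Summing a geometric series gives

$$\operatorname{osc}(\phi-\omega_\sigma a)\le C\varepsilon_{|\sigma|}\quad\text{on the subtree of }\sigma . \tag{15}$$

Each point of $\mathcal C$ is interior to every cube $Q_\sigma$ containing it. Hence $\phi$ extends continuously to $T$, and (15) holds on the closed subtrees.

Fix $\omega\in[0,\varepsilon]$ different from all the countably many slopes of $\phi$. Call $T_\sigma$ *admissible* if $\omega\in I_\tau$ for every prefix $\tau$ of $\sigma$, including $\sigma$ itself. In that case $u=(\omega-\omega_\sigma)/\varepsilon_j\in[0,1]$. Moving away from the root, $\phi_\omega$ changes per unit of $D$ at the rate

$$\varepsilon_j(\mu_i-u)\ \text{ on }H_i,\qquad\varepsilon_j(u-\nu_i)\ \text{ on }B_i . \tag{16}$$

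We claim that, for $x$ in an admissible piece $T_\sigma$ of level $j$ and all $\tilde x\in T$,

$$|\phi_\omega(x)-\phi_\omega(\tilde x)|\le C\varepsilon\big(\theta^j\|x-\tilde x\|+\|x-\tilde x\|^2\big). \tag{17}$$

If $\|x-\tilde x\|\le c_0\theta^j$, this follows from (14), because the rates in $T_\sigma$, its parent and its children are $O(\varepsilon_j)$.

Otherwise, let $\tau$ be the longest prefix of $\sigma$ with $\tilde\xi\in Q_\tau$, and put $l=|\tau|$. By (15) and $\omega\in I_\tau$, the left side of (17) is at most $C\varepsilon\theta^{2l}$. It remains to check that $\|x-\tilde x\|\ge c\theta^l$. This is clear if $l\ge j-1$. If $l\le j-2$, then $\xi$ lies in the level $l+2$ cube along $\sigma$, while $\tilde\xi$ is outside the level $l+1$ cube along $\sigma$. Their distance is then at least $\theta^{l+1}/20$. This proves (17).

**Step 4: the iterates follow the tree.** Define a depth function $h$ on $T^\circ$ as follows. In a piece of level $j$, set $h=j+a$ on $H_1$ and $h=j+1$ elsewhere. Then $|h(x)-h(\tilde x)|\le D(x,\tilde x)$.

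An edge of an admissible piece of level $j$ is a *barrier* if its rate in (16) is at least $\eta\varepsilon_j$. On each barrier, mark the point at $D$-distance $1/2$ from its initial vertex. A point of $T^\circ$ is *blocked* if it lies strictly beyond a marked point, as seen from the root.

If $T_\sigma$ is admissible and $T_{\sigma i}$ is not, then $u<\mu_i-\eta$ or $u>\nu_i+\eta$. So $H_i$ or $B_i$ is a barrier. Hence every point of an inadmissible piece is blocked.

We prove by induction that, for a suitable constant $K$ and all sufficiently small $\varepsilon$,

$$x^k\in T^\circ\text{ is not blocked},\qquad\gamma_k\le K\varepsilon^2\theta^{2h(x^k)} . \tag{18}$$

This holds for $k=0$. Assume it up to $k$, so that $x^k$ lies in an admissible piece of some level $j$. By (P1) and (17),

$$\gamma_{k+1}+c_*r_{k+1}^2\le\gamma_k+C\varepsilon(\theta^jr_{k+1}+r_{k+1}^2).$$

For small $\varepsilon$, Young's inequality gives

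$$\gamma_{k+1}+\frac{c_*}2r_{k+1}^2\le(K+C_3)\varepsilon^2\theta^{2h(x^k)}, \tag{19}$$

where $C_3$ is independent of $K$. By (P2), the left side is at least $\gamma_{k+1}/\alpha$, where $\alpha=(1+c_*/(2C_*))^{-1}<1$. Fix $K$ so large that $\alpha(K+C_3)<K$.

By (19), $r_{k+1}\le C\varepsilon\theta^j$. For small $\varepsilon$, (14) shows that $x^{k+1}\in T^\circ$ and

$$D(x^k,x^{k+1})\le C_4\varepsilon\le\tfrac14 . \tag{20}$$

It follows that

$$\gamma_{k+1}\le\alpha(K+C_3)\,\theta^{-2C_4\varepsilon}\,\varepsilon^2\theta^{2h(x^{k+1})}.$$

For small $\varepsilon$, this gives the bound in (18) at $k+1$.

Suppose that $x^{k+1}$ is blocked by a barrier $e$, of level $j'$ and with initial vertex $p$. Every edge has $D$-length at least $1$, and $x^k$ is not blocked. So (20) places $x^{k+1}$ on $e$, and

$$V_{k+1}\ge\phi_\omega(x^{k+1})\ge\phi_\omega(p)+\eta\varepsilon_{j'}/2 .$$

Let $x^l$ be the first iterate that lies on $e\setminus\{p\}$ or beyond $e$. Then $1\le l\le k+1$. The bound (20) for that step gives $x^l\in e$ and $D(p,x^l)\le C_4\varepsilon$. By (16) and the bound on $\gamma_l$,

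$$V_l\le\phi_\omega(p)+(2C_4+K)\varepsilon\,\varepsilon_{j'} .$$

If $(2C_4+K)\varepsilon<\eta/2$, this contradicts $V_{k+1}\le V_l$. The induction is complete. We fix $\varepsilon$ satisfying the finitely many smallness conditions above.

**Step 5: the iterates pass through every level.** Suppose that $h(x^k)$ has a bounded subsequence. Then $\{x^k\}$ has a cluster point $x^*$ in a finite union of pieces. The unblocked part of this union is closed, so every piece containing $x^*$ is admissible.

By (16), $\phi_\omega$ decreases at a strictly negative rate along some edge at $x^*$:

- In the interior of an edge, the rate is nonzero by the choice of $\omega$.
- At the root of a piece, the rate on $H_1$ is $-\varepsilon_j(\eta+u)<0$.
- At the end of $H_i$, $i<8$, the rates on $H_{i+1}$ and $B_i$ have sum $-2\eta\varepsilon_j<0$.
- At the end of $H_8$, the rate on $B_8$ is $\varepsilon_j(u-1-\eta)<0$.

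Each edge is a Lipschitz curve in the parameter $a$, so this decrease is of first order in $\|x-x^*\|$. That contradicts (P3). Hence $h(x^k)\to\infty$.

By (20), $h(x^k)$ changes by at most $1/4$ at each step. For every $j$ it therefore takes a value in $(j,j+\frac14]$ and a value in $(j+\frac12,j+\frac34]$. At those iterates $a^k=h(x^k)-j$. Thus $a^k$ does not converge, and (ii) is proved.

*Proof of* (i). Choose orthonormal $e_0,e_1\in\ker A$, and write the points of their span as $(a,\xi)\in R\times R$. Repeat the construction with $Q=[0,1]$, one child $Q_1=[\frac12,\frac9{10}]$, the arc $\pi_1(\tau)=\tau/2$, and $T_\emptyset=H_1\cup B_1$. Take $\omega=\omega_\sigma=0$, $\mu_1=-1$ and $\nu_1=1$, and regard every piece as admissible.

Now $T^\circ$ is a zigzag path along which $\phi$ decreases at rate $\varepsilon_j$ at level $j$. There are no barriers, and (14), (15) and (17) hold with the same proofs. Set $f=\phi-g(0)$ on $T$ and $f=+\infty$ elsewhere. Since $A$ vanishes on $T$, we have $F_w=\phi$ there for every $w$, so (P1)–(P3) hold.

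Step 4 applies unchanged. Every point of $T^\circ$ has a direction of first-order decrease, so Step 5 again shows that $a^k$ does not converge. □

## 5 Conclusion and outlook

Under Assumption 3.1, consider the bounded RADMM sequences for almost every observation. They converge for every lower semicontinuous $f$ if and only if $\dim\ker A\le1$. Their pairs $(y^k,\lambda^k)$ converge for every such $f$ if and only if $\dim\ker A\le2$. For piecewise $C^\infty$ objectives, the pairs converge whatever the kernel.

Two questions remain open. We do not know whether $(y^k,\lambda^k)$ has finite length for almost every $w$ when $\dim\ker A=2$. We also have not determined the least finite order of smoothness that can replace $C^\infty$ in Theorem 3.2(b) for a given kernel dimension.

## References

1. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
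2. Jian, J.B., Zhang, Y., Chao, M.T.: A regularized alternating direction method of multipliers for a class of nonconvex problems. J. Inequal. Appl. **2019**, 193 (2019)
3. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
4. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**, 2434–2460 (2015)
5. Wang, F., Xu, Z., Xu, H.K.: Convergence of Bregman alternating direction method with multipliers for nonconvex composite problems. arXiv:1410.8625 (2014)
6. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. **78**, 29–63 (2019)
7. Boţ, R.I., Nguyen, D.-K.: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. **45**, 682–712 (2020)
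8. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
9. Xie, X., Yang, L., Li, Q.: Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751 (2026)
10. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
11. Tao, M.: Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859 (2026)
12. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
13. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
14. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Isr. J. Math. **55**, 257–266 (1986)
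15. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
16. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
17. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
18. Córdoba, A.: The Kakeya maximal function and the spherical summation multipliers. Am. J. Math. **99**, 1–22 (1977)
19. Morse, A.P.: The behavior of a function on its critical set. Ann. Math. **40**, 62–70 (1939)
20. Sard, A.: The measure of the critical values of differentiable maps. Bull. Am. Math. Soc. **48**, 883–890 (1942)
21. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
22. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
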